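# A Short Proof of Recovery Bounds for Orthogonal Matching Pursuit using a Potential Function

Claude

*Autonomous unpublished manuscript*

**Abstract**—Orthogonal matching pursuit (OMP) reconstructs a sparse signal by selecting one column of the sensing matrix at a time. Wang and Shim proved that, under $\delta_{\lfloor 8.93K\rfloor}<0.03248$, OMP needs at any stage at most six further iterations per missing support index, and hence recovers every $K$-sparse signal within $6K$ iterations. In the first part of this paper, we prove their theorem by minimizing a quadratic function of one variable. The minimum is nonnegative, never exceeds the number of missing indices, and falls by at least $1/6$ in each iteration. The proof needs only $\delta_{7K}\le 1/3$, and only the lower half of this condition. In the second part, we replace the quadratic by a piecewise linear function and show that $(1+\epsilon)K$ iterations suffice when $\delta_{3K}\le(\epsilon/8)^{3/2}$ and $0<\epsilon\le1$.

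**Index Terms**—Compressive sensing, orthogonal matching pursuit (OMP), potential function, restricted isometry property (RIP), sparse recovery

## I. INTRODUCTION

A basic problem of compressive sensing is to determine a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries (a $K$-sparse vector) from the measurements

$$\mathbf y=\Phi\mathbf x,\tag{1}$$

where the sensing matrix $\Phi\in\mathbb R^{m\times n}$ has columns $\phi_1,\dots,\phi_n$ and $m$ is much smaller than $n$. Orthogonal matching pursuit (OMP) is a standard greedy method for this problem [1]. It starts from $T^0=\emptyset$, $\mathbf x^0=\mathbf 0$ and $\mathbf r^0=\mathbf y$, and its $k$-th iteration has three steps:

- Choose $t^k\notin T^{k-1}$ maximizing $|\langle\mathbf r^{k-1},\phi_{t^k}\rangle|$, with ties broken arbitrarily, and put $T^k=T^{k-1}\cup\{t^k\}$.
- Let $\mathbf x^k$ minimize $\|\mathbf y-\Phi\mathbf v\|_2$ over all $\mathbf v$ supported in $T^k$.
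- Form the residual $\mathbf r^k=\mathbf y-\Phi\mathbf x^k$.

The algorithm stops when the residual vanishes or no index is left. From then on we regard $T^k$, $\mathbf x^k$ and $\mathbf r^k$ as constant in $k$.

Guarantees for OMP are often stated through the restricted isometry property (RIP) [2]. The isometry constant $\delta_s$ is the least $\delta\ge0$ such that

$$(1-\delta)\|\mathbf v\|_2^2\le\|\Phi\mathbf v\|_2^2\le(1+\delta)\|\mathbf v\|_2^2\tag{2}$$

for all $s$-sparse $\mathbf v$. For recovery in $K$ iterations, Davenport and Wakin gave the condition $\delta_{K+1}<1/(3\sqrt K)$ [3], and Mo obtained the sharp condition $\delta_{K+1}<1/\sqrt{K+1}$ [4].

Zhang discovered that a threshold independent of $K$ is enough if $30K$ iterations are allowed [5]. Foucart reduced the count to $12K$ [6], and Wang and Shim to $6K$ [7]. To state the latter result, let $T$ be the support of $\mathbf x$ and let $\Gamma^k=T\setminus T^k$. The main theorem of [7] (Theorem 3.1 there) says that, for $\Phi$ with unit $\ell_2$-norm columns,

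$$\delta_{\lfloor 8.93K\rfloor}<0.03248\quad\Longrightarrow\quad T\subseteq T^{k+6|\Gamma^k|}\ \text{ for all }k\ge0.\tag{3}$$

The same authors later reached $\lceil2.8K\rceil$ iterations under a smaller isometry constant [8]. Livshitz and Temlyakov used (3) to show that $\lceil(1+\epsilon)K\rceil$ iterations succeed with high probability for signals with random coefficients [9].

The proofs in [5]–[8] share one plan. They sort the missing coefficients into dyadic blocks, chain exponential decay estimates up to a suitably chosen block, and induct on $|\Gamma^k|$. The simplest earlier proof of a result of this type that we know is due to Cohen, Dahmen and DeVore [10]. It streamlines the induction, but still works in phases, each with its own comparison vector and decay estimate.

Our argument considers one iteration at a time and has no phases. It gives two results.

- We prove (3) from three standard inequalities and the formula for the minimizer of a quadratic. The conclusion is obtained under the weaker condition $\delta_{7K}\le1/3$ (**Theorem 2.1** and **Corollary 2.2**).
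- With a different potential, we show that $(1+\epsilon)K$ iterations recover *every* $K$-sparse signal when $\delta_{3K}$ is below a constant depending only on $\epsilon$ (**Theorem 3.1** and **Corollary 3.2**).

Section II and Appendix A contain the whole proof of (3). Section III treats the extension, and Section IV concludes.

Our notation follows [7]. For an index set $S$, $\mathbf x_S$ and $\Phi_S$ consist of the entries and columns indexed by $S$. A prime denotes transposition, $\mathbf P_S^\perp$ is the orthogonal projection onto the orthogonal complement of the span of $\Phi_S$, and $(a)_+=\max\{a,0\}$. We write $\rho_l=|\langle\mathbf r^l,\phi_{t^{l+1}}\rangle|$ for the correlation selected in iteration $l+1$.

## II. PERFECT RECONSTRUCTION OF $K$-SPARSE SIGNALS WITHIN $6K$ ITERATIONS

We prove (3) in the following more general form.

*Theorem 2.1:* Let $0<\alpha\le1$ and $c=4/\alpha$. Suppose that $\Phi$ has unit $\ell_2$-norm columns and that

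$$\|\Phi\mathbf v\|_2^2\ge\alpha\|\mathbf v\|_2^2\quad\text{for all }\lfloor(c+1)K\rfloor\text{-sparse }\mathbf v.\tag{4}$$

Then, for every $K$-sparse $\mathbf x$, OMP applied to $\mathbf y=\Phi\mathbf x$ satisfies

$$T\subseteq T^{k+\lfloor c|\Gamma^k|\rfloor}\ \text{ for all }k\ge0,\qquad\text{and}\qquad\mathbf x^{\lfloor cK\rfloor}=\mathbf x.\tag{5}$$

*Corollary 2.2:* If $\Phi$ has unit $\ell_2$-norm columns and $\delta_{7K}\le1/3$, then $T\subseteq T^{k+6|\Gamma^k|}$ for all $k\ge0$, and $\mathbf x^{6K}=\mathbf x$. In particular, (3) holds.

*Proof:* Take $\alpha=2/3$, so that $c=6$. For (3), note that $\delta_{7K}\le\delta_{\lfloor8.93K\rfloor}$. ∎

### A. Preliminaries

We use three familiar facts about the residual. The first is immediate from (4). The other two go back to the convergence analysis of DeVore and Temlyakov [11], and versions of all three appear in [5]–[10].

*Lemma 2.3:* In the setting of Theorem 2.1, let $l\le cK$ and $\Gamma^l\ne\emptyset$. Then iteration $l+1$ is performed, and

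$$\alpha\|\mathbf x_{\Gamma^l}\|_2^2\le\|\mathbf r^l\|_2^2,\tag{6}$$

$$\|\mathbf r^l\|_2^2\le\rho_l\|\mathbf x_{\Gamma^l}\|_1,\tag{7}$$

$$\|\mathbf r^{l+1}\|_2^2\le\|\mathbf r^l\|_2^2-\rho_l^2.\tag{8}$$

*Proof:* See Appendix A. ∎

### B. Proof of Theorem 2.1

Define

$$V_l(z)=\sum_{i\in\Gamma^l}\bigl(1-z|x_i|\bigr)^2+\frac{z^2}{\alpha}\|\mathbf r^l\|_2^2,\qquad\Psi_l=\min_{z\in\mathbb R}V_l(z).\tag{9}$$

Since $V_l\ge0$ and $V_l(0)=|\Gamma^l|$,

$$0\le\Psi_l\le|\Gamma^l|.\tag{10}$$

First, we show that

$$\Psi_{l+1}\le\Psi_l-\frac1c\qquad\text{whenever }l\le cK\text{ and }\Gamma^l\ne\emptyset.\tag{11}$$

The quadratic $V_l$ attains its minimum at

$$z_l=\frac{\|\mathbf x_{\Gamma^l}\|_1}{\|\mathbf x_{\Gamma^l}\|_2^2+\|\mathbf r^l\|_2^2/\alpha}\ \ge\ \frac{\alpha\|\mathbf x_{\Gamma^l}\|_1}{2\|\mathbf r^l\|_2^2}\ \ge\ \frac{\alpha}{2\rho_l},\tag{12}$$

where the two inequalities use (6) and (7). Because $\Gamma^{l+1}\subseteq\Gamma^l$, the sum in (9) cannot grow when $l$ is replaced by $l+1$. Hence (8) and (12) give

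$$\Psi_{l+1}\le V_{l+1}(z_l)\le V_l(z_l)-\frac{z_l^2\rho_l^2}{\alpha}\le\Psi_l-\frac\alpha4,\tag{13}$$

which is (11).

Second, we count iterations. Fix $k$ and put $l=k+\lfloor c|\Gamma^k|\rfloor$. If $l\le cK$ and $\Gamma^l\ne\emptyset$, then (11) applies at each of $k,k+1,\dots,l$, and (10) yields the contradiction

$$0\le\Psi_{l+1}\le|\Gamma^k|-\frac{\lfloor c|\Gamma^k|\rfloor+1}{c}<0.$$

So $\Gamma^l=\emptyset$ if $l\le cK$. This covers $k=0$, so $\Gamma^{\lfloor cK\rfloor}=\emptyset$, which also settles the case $l>cK$.

Finally, $T\subseteq T^{\lfloor cK\rfloor}$ makes the least squares residual $\Phi(\mathbf x-\mathbf x^{\lfloor cK\rfloor})$ zero. By (4), $\mathbf x^{\lfloor cK\rfloor}=\mathbf x$. ∎

### C. Relations to the Previous Proofs

The difficulty in (3) is that the entries of $\mathbf x$ may have very different magnitudes. The earlier proofs select a scale, wait until the residual has decayed to that scale, count the indices found in the meantime, and start again. In (9) the scale is $1/z$, and choosing it afresh costs nothing, since minimizing can only lower the potential. The proof never has to decide whether a selected index is correct. We have not found this potential in the literature.

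Unlike [5]–[8] and [10], the proof uses no upper isometry bound beyond the normalization of the columns. Lecué and Mendelson showed that hypotheses of this one-sided kind suffice for $\ell_1$-minimization [12, Theorem B].

*Remark 2.4 (Noise):* The results of [5], [10] allow noise, and the same potential handles it. Let $\mathbf y=\Phi\mathbf x+\mathbf e$, and assume unit columns and (4) with $c=7/\alpha$. Then

$$\|\mathbf r^{\lfloor cK\rfloor}\|_2\le8\|\mathbf e\|_2.$$

Suppose not. Residual norms do not increase, so $\|\mathbf e\|_2<\|\mathbf r^l\|_2/8$ for all $l\le cK$. This forces $\Gamma^l\neq\emptyset$, since $T\subseteq T^l$ would give $\|\mathbf r^l\|_2\le\|\mathbf e\|_2$. The computations of Appendix A leave (8) unchanged and replace (6) and (7) by

$$\alpha\|\mathbf x_{\Gamma^l}\|_2^2\le\|\mathbf r^l-\mathbf e\|_2^2\le\tfrac{81}{64}\|\mathbf r^l\|_2^2,\qquad\tfrac78\|\mathbf r^l\|_2^2\le\langle\mathbf r^l,\mathbf y-\mathbf e\rangle\le\rho_l\|\mathbf x_{\Gamma^l}\|_1.$$

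Thus $z_l\rho_l\ge56\alpha/145$, and the decrease in (13) is at least $(56/145)^2\alpha>1/c$. By (10), this cannot happen $\lfloor cK\rfloor+1$ times.

*Remark 2.5 ($K$ iterations):* The other theorem of [7] gives recovery in $K$ iterations when $\sqrt K\theta_{K,1}+\delta_K<1$. Here $\theta_{K,1}$ is the maximum of $|\langle\Phi\mathbf v,\phi_j\rangle|$ over $K$-sparse unit vectors $\mathbf v$ and indices $j$ with $v_j=0$. Its proof in [7] is already short, and we recall the argument for completeness. If $T^l\subsetneq T$, then $\mathbf h=\mathbf x-\mathbf x^l$ is nonzero and supported in $T$, and

$$(1-\delta_K)\|\mathbf h\|_2^2\le\langle\mathbf r^l,\Phi\mathbf h\rangle\le\sqrt K\|\mathbf h\|_2\max_{i\in T}|\langle\mathbf r^l,\phi_i\rangle|.$$

Correlations outside $T$ are at most $\theta_{K,1}\|\mathbf h\|_2$, which is smaller than this maximum, and those in $T^l$ vanish. So $t^{l+1}\in\Gamma^l$.

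## III. PERFECT RECONSTRUCTION OF $K$-SPARSE SIGNALS WITHIN $(1+\epsilon)K$ ITERATIONS

The factor $c$ in Theorem 2.1 is at least $4$. When both sides of (2) are available, the method gives a factor that tends to $1$ as the isometry constant tends to $0$. No factor below $1$ is possible, because each iteration selects only one index.

*Theorem 3.1:* Let $0<\delta<1$ and

$$c=\frac{1+\delta}{(1-\delta^{2/3})^3}.\tag{14}$$

If $\Phi$ has unit $\ell_2$-norm columns and $\delta_{\lfloor(c+1)K\rfloor}\le\delta$, then (5) holds with this $c$ for every $K$-sparse $\mathbf x$.

*Corollary 3.2:* Let $0<\epsilon\le1$. If $\Phi$ has unit $\ell_2$-norm columns and $\delta_{3K}\le(\epsilon/8)^{3/2}$, then OMP recovers every $K$-sparse signal within $\lfloor(1+\epsilon)K\rfloor$ iterations.

*Proof:* Put $p=\epsilon/8$ and $\delta=p^3$. Then $c\le(1-p)^{-4}\le(1-4p)^{-1}\le1+\epsilon\le2$. ∎

### A. Preliminaries

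The next lemma says that the correlations on $\Gamma^l$ are close to the missing coefficients. It rests on the known fact that projecting out selected columns preserves near-isometry [3], [13].

*Lemma 3.3:* In the setting of Theorem 3.1, let $l\le cK$ and $\Gamma^l\ne\emptyset$. Then iteration $l+1$ is performed, (8) holds, and

$$\|\mathbf r^l\|_2^2\le(1+\delta)\|\mathbf x_{\Gamma^l}\|_2^2,\tag{15}$$

$$\|\Phi_{\Gamma^l}'\mathbf r^l-\mathbf x_{\Gamma^l}\|_2\le\delta\|\mathbf x_{\Gamma^l}\|_2.\tag{16}$$

*Proof:* See Appendix B. ∎

### B. Proof of Theorem 3.1

As in [9, Lemma 2.1], we bound $\rho_l$ by separating the large missing coefficients from the small ones. Here the potential chooses the threshold. Put $p=\delta^{2/3}$ and $b=(1-p)/(1+\delta)$, and replace (9) by

$$U_l(w)=\sum_{i\in\Gamma^l}(1-wx_i^2)_++bw\|\mathbf r^l\|_2^2,\qquad\Psi_l=\min_{w\ge0}U_l(w).$$

The minimum exists because $U_l$ is continuous, nonnegative and has finitely many linear pieces. Again (10) holds.

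To prove (11), let $l\le cK$ and $\Gamma^l\ne\emptyset$. Let $w$ minimize $U_l$, and set $H=\{i\in\Gamma^l:wx_i^2\ge1\}$. The right derivative of $U_l$ at $w$ is nonnegative. Together with (15), this gives

$$\|\mathbf x_{\Gamma^l\setminus H}\|_2^2\le b\|\mathbf r^l\|_2^2\le(1-p)\|\mathbf x_{\Gamma^l}\|_2^2.$$

Hence $\|\mathbf x_H\|_2^2\ge p\|\mathbf x_{\Gamma^l}\|_2^2>0$. From (16) and $\delta^2=p^3$,

$$\sum_{i\in H}\bigl(\langle\mathbf r^l,\phi_i\rangle-x_i\bigr)^2\le p^3\|\mathbf x_{\Gamma^l}\|_2^2\le p^2\sum_{i\in H}x_i^2.$$

Some $i\in H$ therefore satisfies $|\langle\mathbf r^l,\phi_i\rangle-x_i|\le p|x_i|$. For this index, $\rho_l\ge(1-p)|x_i|$, and so $w\rho_l^2\ge(1-p)^2$. By (8),

$$\Psi_{l+1}\le U_{l+1}(w)\le U_l(w)-bw\rho_l^2\le\Psi_l-\frac{(1-p)^3}{1+\delta},$$

which is (11). The rest of Section II-B uses only (10), (11) and the fact that $\Phi$ annihilates no nonzero $\lfloor(c+1)K\rfloor$-sparse vector. It therefore gives (5). ∎

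### C. Relations to the Previous RIP Bounds

At the value $\delta=0.03248$ of (3), formula (14) gives $c<1.43$. Table I compares the guarantees. Our results assume unit columns, as do [7] and [10], whereas [8] does not require this normalization.

TABLE I
RIP CONDITIONS AND ITERATION COUNTS FOR OMP

| Source | Condition | Iterations |
|---|---|---|
| [5] | $\delta_{31K}<1/3$ | $30K$ |
| [6], as corrected in [7] | $\delta_{22K}<1/6$ | $12K$ |
| [7] | $\delta_{\lfloor8.93K\rfloor}<0.03248$ | $6K$ |
| [8] | $\delta_{\lfloor16.4K\rfloor}\le1/3$ | $\lceil15.4K\rceil$ |
| [8] | $\delta_{\lceil3.8K\rceil}\le2\cdot10^{-5}$ | $\lceil2.8K\rceil$ |
| [10], constants not optimized | $\delta_{105K}\le1/6$ | $104K$ |
| Corollary 2.2 | $\delta_{7K}\le1/3$ | $6K$ |
| Theorem 3.1 | $\delta_{\lfloor2.43K\rfloor}\le0.03248$ | $\lfloor1.43K\rfloor$ |

## IV. CONCLUSION

The recovery theorem of Wang and Shim follows from a single quantity that lies between $0$ and the number of missing support indices and loses a fixed amount in every iteration. This removes the sorting of coefficients, the decay estimates and the induction over scales from the proof, and it relaxes the hypothesis to $\delta_{7K}\le1/3$. A second potential shows that, for a small enough isometry constant independent of $K$, the number of iterations is within a factor $1+\epsilon$ of the minimum for all $K$-sparse signals. We do not know whether the exponent $2/3$ in (14) is optimal.

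## APPENDIX A
## PROOF OF LEMMA 2.3

The vector $\mathbf x-\mathbf x^l$ has at most $K+l\le\lfloor(c+1)K\rfloor$ nonzero entries and agrees with $\mathbf x$ on $\Gamma^l$. Since $\mathbf r^l=\Phi(\mathbf x-\mathbf x^l)$, (4) gives (6). In particular $\mathbf r^l\ne\mathbf 0$, so iteration $l+1$ is performed.

The least squares residual $\mathbf r^l$ is orthogonal to $\phi_i$ for $i\in T^l$. Hence

$$\|\mathbf r^l\|_2^2=\langle\mathbf r^l,\mathbf y\rangle=\sum_{i\in\Gamma^l}x_i\langle\mathbf r^l,\phi_i\rangle\le\rho_l\|\mathbf x_{\Gamma^l}\|_1,$$

which is (7).

Let $\phi=\phi_{t^{l+1}}$. The minimality of $\|\mathbf r^{l+1}\|_2$ and $\|\phi\|_2=1$ give

$$\|\mathbf r^{l+1}\|_2^2\le\|\mathbf r^l-\langle\mathbf r^l,\phi\rangle\phi\|_2^2=\|\mathbf r^l\|_2^2-\rho_l^2,$$

which is (8). ∎

## APPENDIX B
## PROOF OF LEMMA 3.3

Write $\Gamma=\Gamma^l$ and $\mathbf G=\Phi_\Gamma'\mathbf P_{T^l}^\perp\Phi_\Gamma$. For every $\mathbf v\in\mathbb R^{|\Gamma|}$,

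$$\mathbf v'\mathbf G\mathbf v=\min_{\mathbf u}\|\Phi_\Gamma\mathbf v-\Phi_{T^l}\mathbf u\|_2^2.$$

The sets $\Gamma$ and $T^l$ are disjoint and together have at most $\lfloor(c+1)K\rfloor$ elements. By (2), the minimum is at least $(1-\delta)\|\mathbf v\|_2^2$. The choice $\mathbf u=\mathbf 0$ shows that it is at most $(1+\delta)\|\mathbf v\|_2^2$. So the symmetric matrix $\mathbf G$ has all its eigenvalues in $[1-\delta,1+\delta]$.

Since $\mathbf r^l=\mathbf P_{T^l}^\perp\Phi_\Gamma\mathbf x_\Gamma$, we have $\|\mathbf r^l\|_2^2=\mathbf x_\Gamma'\mathbf G\mathbf x_\Gamma$ and $\Phi_\Gamma'\mathbf r^l=\mathbf G\mathbf x_\Gamma$. These identities give (15), (16) and $\mathbf r^l\ne\mathbf 0$. Thus iteration $l+1$ is performed, and (8) follows as in Appendix A. ∎

## REFERENCES

[1] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

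[2] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inform. Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[3] M. A. Davenport and M. B. Wakin, "Analysis of orthogonal matching pursuit using the restricted isometry property," *IEEE Trans. Inform. Theory*, vol. 56, no. 9, pp. 4395–4401, 2010.

[4] Q. Mo, "A sharp restricted isometry constant bound of orthogonal matching pursuit," arXiv:1501.01708, 2015.

[5] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inform. Theory*, vol. 57, no. 9, pp. 6215–6221, 2011.

[6] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," preprint, 2011.

[7] J. Wang and B. Shim, "Improved recovery bounds of orthogonal matching pursuit using restricted isometry property," preprint, 2012.

[8] J. Wang and B. Shim, "Exact recovery of sparse signals using orthogonal matching pursuit: How many iterations do we need?" *IEEE Trans. Signal Process.*, vol. 64, 2016; arXiv:1211.4293.

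[9] E. Livshitz and V. Temlyakov, "Sparse approximation and recovery by greedy algorithms," arXiv:1303.3595, 2013.

[10] A. Cohen, W. Dahmen, and R. DeVore, "Orthogonal matching pursuit under the restricted isometry property," *Constr. Approx.*, vol. 45, 2017; arXiv:1506.04779.

[11] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, pp. 173–187, 1996.

[12] G. Lecué and S. Mendelson, "Sparse recovery under weak moment assumptions," *J. Eur. Math. Soc.*, vol. 19, 2017; arXiv:1401.2188.

[13] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Trans. Inform. Theory*, vol. 57, no. 7, pp. 4680–4688, 2011.
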